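\documentclass[12pt]{extarticle}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{Neighborly Spectrahedra \\ in the Euclidean Distance Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract} \noindent
Consider the nearest point problem for a finite subset of $\RR^n$, $n \geq 3$, that is cut out by quadrics. The region where its semidefinite relaxation is exact has one convex cell for each point. We construct an open set of systems of $n$ quadrics whose $2^n$ cells touch pairwise. Every smaller number of touching pairs, including zero, also occurs on an open set. With $n+p$ quadrics, $0 \leq p < n$, we obtain $\varphi_{p+3}2^{n-p-1}$ cells that meet pairwise in faces of dimension $p$, where $\varphi_k$ is the $k$th Fibonacci number. This number of cells is optimal for $p=0$ and, by a recently announced proof of the Eisenbud--Green--Harris conjecture, for $p=1,2$.
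\end{abstract}

\section{Introduction}

Fix real quadrics $f_i(x) = x^TA_ix+2a_i^Tx+\alpha_i$, where $A_1,\ldots,A_m$ are symmetric $n \times n$ matrices. The \emph{Euclidean distance} (ED) problem with data $u \in \RR^n$ is
\begin{equation}\label{eq:ed}
\min_{x \in \RR^n} \ \|x-u\|^2 \quad \text{subject to} \quad f_1(x)=\cdots=f_m(x)=0.
\end{equation}
Let $V_{\bf f}$ be the feasible set and $J(x)$ the $n \times m$ matrix with columns $A_ix+a_i$. For $\lambda \in \RR^m$ we put $A(\lambda)=\sum_i \lambda_iA_i$ and $H(\lambda)=I_n-A(\lambda)$. The \emph{SDP-exact region} $\mathcal{R}^{ed}_{\bf f}$ comprises the data $u$ for which the Shor relaxation solves \eqref{eq:ed} with strict complementarity. Cifuentes, Harris and Sturmfels \cite[Theorem 4.1]{CHS} write it as the disjoint union of the convex sets
\[
S_x \,=\, \bigl\{\, x-J(x)\lambda \,:\, H(\lambda) \succ 0 \,\bigr\}, \qquad x \in V_{\bf f}.
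\]
In this paper $V_{\bf f}$ is finite. The closure $K_x$ of $S_x$ is the \emph{cell} of $x$. It lies in the Voronoi cell of $x$. Two cells \emph{touch} if they intersect. This means that the relaxation stays exact all the way up to some place where the minimizer jumps from one point to the other.

For $n$ generic quadrics the cells are spectrahedra. By \cite[Theorem 4.5]{CHS}, the \emph{algebraic} boundaries of any two of them are tangent. However, the point of tangency need not lie on the cells themselves. The same paper displays eight, six and five cells in $\RR^3$ that meet in points, segments and discs, and it ends by proposing a study of such contacts \cite[Remark 6.6]{CHS}. We ask how many of the tangencies can be actual contacts, and how many cells can meet pairwise in a given dimension.

\begin{example}[$m=n=2$]\label{ex:plane}
Let $V_{\bf f}$ consist of four general points in $\RR^2$. If one lies inside the triangle formed by the others, then all six pairs of cells touch. If the points are in convex position, then exactly three pairs touch. We verify this in Example~\ref{ex:planeproof}.
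\end{example}

\begin{example}[The cube and the moment curve]\label{ex:cube}
The cells of the system $x_1^2=\cdots=x_n^2=1$ are the $2^n$ orthants, and they all contain the origin. This is a degenerate situation. Already for $n=2$, a general perturbation destroys half of the contacts. A stable way to make Voronoi cells pairwise adjacent is to place the points on the moment curve $(t,t^2,\ldots,t^n)$; see \cite{DV,Eri}. But a quadric through $2n+1$ points of that curve contains the curve. Hence a finite set $V_{\bf f}$ has at most $2n$ points on it.
\end{example}

Our first main result, Theorem~\ref{thm:ci}, settles the counting question for complete intersections. For $n \geq 3$ and every integer $k$ with $0 \leq k \leq \binom{2^n}{2}$, there is a nonempty open set of systems of $n$ quadrics with $2^n$ real zeros and exactly $k$ touching pairs of cells. So all the tangencies of \cite[Theorem 4.5]{CHS} can be contacts, with the largest number of points that B\'ezout's Theorem allows. It can also happen that none of them is.

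Our second main result, Theorem~\ref{thm:fib}, extends the sequence $8,6,5$ to all $n \geq 3$. Let $\varphi_0=0$, $\varphi_1=\varphi_2=1,\ldots$ be the Fibonacci numbers. For $0 \leq p<n$ we find $n+p$ quadrics with $\varphi_{p+3}2^{n-p-1}$ cells that meet pairwise in dimension $p$. In particular, $\varphi_{n+2}$ cells can pairwise share facets.

The SDP-exact region has also been studied through local stability \cite{CAPT}, Voronoi cells \cite{CRSW}, criteria for exactness \cite{WK}, and changes of generators \cite{LR}. We know of no results on the number of contacts beyond the examples in \cite{CHS}. A related fact, due to Laurent and Poljak \cite{LP}, is that any two vertices of the elliptope span an edge. There the cost may be any quadratic form, whereas \eqref{eq:ed} has only $n$ parameters. The idea of placing points along an arc comes from the theory of neighborly families, whose history is told in \cite{Eri}. Angle doubling appears in the semidefinite lifts of Fawzi et al.~\cite{FSP}. We combine these with two other known objects: canonical ribbons \cite{BE,ES} and the Fibonacci trace map \cite{KKT}.

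In Section~\ref{s:2} we describe the intersection of two cells. We compute its dimension under a nondegeneracy condition, called \emph{regular contact}. Section~\ref{s:3} shows how all pairs can be controlled at once when the points emerge from a suitable multiple point. Such multiple points are constructed in Section~\ref{s:4} for $m=n$ and in Section~\ref{s:5} for $m>n$.

Section~\ref{s:6} gives upper bounds for regular contacts. They match our construction for $p=0$ and for $p=n-1 \leq 3$. They also match for $p=1,2$, by the Eisenbud--Green--Harris conjecture as proved in the preprint \cite{OAI}. That preprint is used nowhere else. We do not determine the maximum when $p \geq 3$ and $n \geq 5$.

\section{Contacts Between Cells}\label{s:2}

We begin by specifying the systems to be considered. A common zero of $f_1,\ldots,f_m$ is \emph{simple} if the Jacobian matrix has rank $n$ there.

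\begin{definition}
The tuple ${\bf f}=(f_1,\ldots,f_m)$ is \emph{split} if the $f_i$ are linearly independent, their homogenizations have finitely many common zeros in complex projective space $\PP^n$, and these zeros are simple, lie in $\RR^n$, and affinely span $\RR^n$.
\end{definition}

We use B\'ezout's Theorem in the following form \cite[Example 12.3.1]{Ful}. The degrees of the irreducible components of an intersection of projective varieties add up to at most the product of the degrees of those varieties. It implies that $n$ quadrics with $2^n$ simple zeros in $\RR^n$ are split. Indeed, there is no room for further zeros, and a hyperplane contains at most $2^{n-1}$ of them. Note also that no three zeros of a split system are collinear, since their line would lie on every quadric $f_i$.

For $v \in \RR^n$, let $M(v)$ be the matrix with columns $A_1v,\ldots,A_mv$. Thus $M(v)\lambda=A(\lambda)v$. If $x,x' \in V_{\bf f}$ and $v=x'-x$, then
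\begin{equation}\label{eq:midpoint}
M(v)=J(x')-J(x) \qquad \text{and} \qquad J\bigl(\tfrac{x+x'}{2}\bigr)^T v=0.
\end{equation}
The second identity restates $f_i(x')-f_i(x)=0$.

\begin{definition}
The cells of two distinct points $x,x' \in V_{\bf f}$ are in \emph{regular contact} if $M(v)$ has rank $n$ and some $H(\lambda)$ is positive semidefinite with kernel $\RR v$.
\end{definition}

The contacts of the cube in Example~\ref{ex:cube} are not regular for $n \geq 2$. The equation $H(\lambda)v=0$ in the next result comes from the proof of \cite[Theorem 4.5]{CHS}.

\begin{proposition}\label{prop:contact}
Let ${\bf f}$ be split, let $x \neq x'$ be in $V_{\bf f}$, and set $v=x'-x$. Then
\begin{equation}\label{eq:contact}
K_x \cap K_{x'} \,=\, \bigl\{\, x-J(x)\lambda \,:\, H(\lambda) \succeq 0, \ H(\lambda)v=0 \,\bigr\},
\end{equation}
and this is a face of both cells. If the contact is regular, then
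\begin{equation}\label{eq:dim}
\dim (K_x \cap K_{x'}) \,=\, \rank \begin{bmatrix} J(x) \\ J(x') \end{bmatrix} - n \,=\, m-n-s,
\end{equation}
where $s$ is the dimension of the space of quadrics $\sum_i \mu_if_i$ that are singular at both $x$ and $x'$.
\end{proposition}

\begin{proof}
We first show that $K_x$ is the image of the closed spectrahedron $\{H(\lambda) \succeq 0\}$. Let $\mu$ be a recession direction of that spectrahedron with $J(x)\mu=0$. Then $A(\mu) \preceq 0$ and $\sum_i \mu_if_i(y)=(y-x)^TA(\mu)(y-x)$. This vanishes on the spanning set $V_{\bf f}$. Hence $A(\mu)=0$, and then $\mu=0$. So the image is closed, by \cite[Theorem 9.1]{Roc}, and it equals $K_x$.

For $u=x-J(x)\lambda$, Taylor expansion at $x$ gives
\begin{equation}\label{eq:taylor}
\|y-u\|^2-\|x-u\|^2-\textstyle\sum_i \lambda_if_i(y) \,=\, (y-x)^TH(\lambda)(y-x).
\end{equation}
Suppose $H(\lambda) \succeq 0$ and take $y=x'$. We see that $K_x$ lies on one side of the bisector of $x$ and $x'$, and that $u$ lies on the bisector if and only if $H(\lambda)v=0$. In that case $u \in K_{x'}$, because $x'-J(x')\lambda=u+H(\lambda)v$. The same holds with $x$ and $x'$ exchanged. This proves \eqref{eq:contact} and the statement about faces.

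Now let the contact be regular. The solutions of $H(\lambda)v=0$ form a translate of $\ker M(v)$, which has dimension $m-n$. Those for which $H(\lambda)$ is positive definite on $v^\perp$ form a nonempty open subset. Therefore \eqref{eq:contact} has the same dimension as $J(x) \cdot \ker M(v)$. By \eqref{eq:midpoint}, the kernel of $J(x)$ on $\ker M(v)$ is $\ker J(x) \cap \ker J(x')$. This space has dimension $s$.
\end{proof}

\begin{example}[$m=n=2$]\label{ex:planeproof}
Let $V_{\bf f}=\{y_1,y_2,y_3,y_4\}$, with affine dependency $\sum_i c_i(1,y_i)=0$. Assume that the points are not on a circle and that $c_i+c_j \neq 0$ for all $i,j$. The functional $\psi(B)=\sum_i c_iy_i^TBy_i$ vanishes on the independent matrices $A_1,A_2$. Scale $c$ so that $\psi(I_2)=1$. The matrices $H(\lambda)$ are then the solutions of $\psi=1$. Let $b \neq 0$ be orthogonal to $y_2-y_1$, and put $r=c_3b^T(y_3-y_1)=-c_4b^T(y_4-y_1) \neq 0$. Then $\psi(bb^T)=r^2(1/c_3+1/c_4)$. So the cells of $y_1$ and $y_2$ touch if and only if $1/c_3+1/c_4>0$. We have
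\[
\Bigl(\frac1{c_1}+\frac1{c_2}\Bigr)\Bigl(\frac1{c_3}+\frac1{c_4}\Bigr) \,=\, -\frac{(c_1+c_2)^2}{c_1c_2c_3c_4}.
\]
In convex position this is negative, so exactly one of any two complementary pairs touches. If $y_4$ is inside the triangle, then $c_1,c_2,c_3>0$ and $c_4=-c_1-c_2-c_3$. Here all six pairs touch.
\end{example}

\begin{example}[$n=3$]
A quadric in $\PP^3$ with two singular points is a pair of planes through their line. Hence $s=0$ if $V_{\bf f}$ has at least five points, no four of them coplanar. Regular contacts thus have dimension one for six such points ($m=4$), and dimension two for five such points ($m=5$). This agrees with the segments and discs in \cite[Examples 6.4 and 6.5]{CHS}.
\end{example}

\section{From One Multiple Point to Many Contacts}\label{s:3}

By Proposition~\ref{prop:contact}, whether two cells touch depends only on the matrices $A_i$ and on the direction of $x'-x$. We shall make all these directions nearly equal. The difficulty is to keep $M(v)$ of full rank in the limit. This is the purpose of the third condition below.

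\begin{definition}
A tuple ${\bf F}=(F_1,\ldots,F_m)$ of real quadratic forms in $z_0,\ldots,z_n$ is a \emph{seed} if
\begin{itemize}
\item[(S1)] on the line $z_2=\cdots=z_n=0$, we have $F_1=z_1^2$ and $F_2=\cdots=F_m=0$;
\item[(S2)] at $o=(1,0,\ldots,0)$, the differentials $dF_1,\ldots,dF_m$ span $\langle dz_2,\ldots,dz_n \rangle$;
\item[(S3)] at $o'=(1,1,0,\ldots,0)$, the differentials $dF_2,\ldots,dF_m$ span $\langle dz_2,\ldots,dz_n \rangle$.
\end{itemize}
A \emph{splitting of ${\bf F}$ into $N$ points} is a sequence ${\bf F}^\nu \to {\bf F}$ of tuples of linearly independent real quadratic forms with the following properties. Each ${\bf F}^\nu$ has exactly $N$ zeros in $\PP^n$. They are real and simple, they span $\PP^n$, and they all tend to $o$ as $\nu \to \infty$.
\end{definition}

We dehomogenize so that $o$ becomes the origin and $o'$ lies at infinity:
\[
{\bf f}^\nu(x)={\bf F}^\nu(1+x_1,x_1,\ldots,x_n), \qquad {\bf f}(x)={\bf F}(1+x_1,x_1,\ldots,x_n).
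\]
The system ${\bf f}^\nu$ is split for large $\nu$. We mark its matrices with a superscript $\nu$.

We also vary the inner product. Let $Q \succ 0$. The substitution $x=Q^{-1/2}y$ turns a split system into a split system. It replaces $v$ by $Q^{1/2}v$, the matrix $M(v)$ by $Q^{-1/2}M(v)$, and $H(\lambda)$ by $Q^{-1/2}(Q-A(\lambda))Q^{-1/2}$. The number $s$ in \eqref{eq:dim} is unchanged. Hence we can read off the contacts of the new system in the old coordinates, by using $Q-A(\lambda)$ in place of $H(\lambda)$. We refer to these as the contacts \emph{with respect to $Q$}.

\begin{proposition}\label{prop:seed}
Fix a seed ${\bf F}$ and a splitting of it.
\begin{itemize}
\item[(a)] There exists $Q_+ \succ 0$ such that, for large $\nu$, any two cells of ${\bf f}^\nu$ are in regular contact with respect to $Q_+$.
\item[(b)] Suppose that $m=n \geq 3$ and that $F_3=z_2^2$ on the plane $z_3=\cdots=z_n=0$. There exists $Q_- \succ 0$ such that, for large $\nu$ and every difference $v$ of distinct zeros of ${\bf f}^\nu$, the unique matrix $Q_--A^\nu(\lambda)$ that annihilates $v$ has a negative eigenvalue.
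\end{itemize}
\end{proposition}

\begin{proof}
We first examine the limit system ${\bf f}$. By (S2), the columns of $J(0)$ span $e_1^\perp$. The quadratic part of $f_i$ is $F_i(x_1,x_1,x_2,\ldots,x_n)$. Its gradient at $e_1$ equals
\[
2A_ie_1 \,=\, \Bigl(\, 2F_i(o'), \ \frac{\partial F_i}{\partial z_2}(o'), \ \ldots, \ \frac{\partial F_i}{\partial z_n}(o') \Bigr)^T.
\]
By (S1) and (S3), we have $e_1^TA_1e_1=1$, and $A_2e_1,\ldots,A_me_1$ span $e_1^\perp$. Thus $M(e_1)$ has rank $n$.

It suffices to prove both claims for an arbitrary sequence of pairs of distinct zeros, one pair for each $\nu$. Let $v^\nu$ be a unit vector along their difference, with $v^\nu_1 \geq 0$. The midpoints tend to $0$. By \eqref{eq:midpoint}, every accumulation point of $v^\nu$ lies in $\ker J(0)^T=\RR e_1$. Hence $v^\nu \to e_1$, and $M_\nu=M^\nu(v^\nu)$ has rank $n$ for large $\nu$. Suppose that $(Q-A(\lambda))e_1=0$, and set
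\[
\lambda^\nu \,=\, \lambda+M_\nu^T(M_\nu M_\nu^T)^{-1}(Qv^\nu-M_\nu\lambda).
\]
Then $\lambda^\nu \to \lambda$, and we have
\begin{equation}\label{eq:limit}
\bigl(Q-A^\nu(\lambda^\nu)\bigr)v^\nu=0 \qquad \text{and} \qquad Q-A^\nu(\lambda^\nu) \,\to\, Q-A(\lambda).
\end{equation}

For (a), let $P={\rm diag}(0,1,\ldots,1)$ and $Q_+=P+\tau A_1$. The Schur complement of its lower right block is $\tau+O(\tau^2)$, so $Q_+ \succ 0$ for small $\tau>0$. Take $\lambda=\tau e_1$. The matrices in \eqref{eq:limit} tend to $P$. For large $\nu$ they have $n-1$ positive eigenvalues, and they annihilate $v^\nu$. So they are positive semidefinite with kernel $\RR v^\nu$.

For (b), the upper left $2 \times 2$ block of $A_3$ is ${\rm diag}(0,1)$. Hence $b=A_3e_1$ satisfies $b_1=b_2=0$. Let $\mu$ solve $M(e_1)\mu=e_1$. For $r>0$ we set
\[
Q_-=I_n+(e_1+rb)(e_1+rb)^T \qquad \text{and} \qquad \lambda=2\mu+re_3.
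\]
Then $Q_-e_1=2e_1+rb=A(\lambda)e_1$. The $(2,2)$ entry of $Q_--A(\lambda)$ is $1-2A(\mu)_{22}-r$. Fix $r$ so that this is negative. The claim now follows from \eqref{eq:limit}. Uniqueness holds since $M_\nu$ is invertible.
\end{proof}

\section{Complete Intersections and Ribbons}\label{s:4}

Throughout this section $m=n$. Here is the answer to our counting question.

\begin{theorem}\label{thm:ci}
Let $n \geq 3$ and $0 \leq k \leq \binom{2^n}{2}$. There is a nonempty open subset of $(\RR[x]_{\leq 2})^n$, in the Euclidean topology, on which ${\bf f}$ has $2^n$ simple real zeros and exactly $k$ pairs of cells touch. Each of these contacts is regular and consists of one point.
\end{theorem}

The SDP-exact region of such a system is a disjoint union of convex sets, so its components are contractible. Its closure can be much more complicated.

\begin{corollary}
Take $k=\binom{2^n}{2}$ in Theorem~\ref{thm:ci}. Each Voronoi cell of $V_{\bf f}$ has $2^n-1$ facets, and the spectrahedron inside it meets the relative interior of every facet. The closure of $\mathcal{R}^{ed}_{\bf f}$ is homotopy equivalent to a wedge of $\binom{2^n-1}{2}$ circles.
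\end{corollary}

\begin{proof}
No three zeros are collinear. By \eqref{eq:taylor}, the contact point of $K_x$ and $K_{x'}$ therefore has $x$ and $x'$ as its only nearest points. So it is in the relative interior of a Voronoi facet, and it lies in no third cell. By the Nerve Theorem, the union of the cells is homotopy equivalent to the complete graph on $2^n$ vertices.
\end{proof}

To prove the theorem, we need a seed that splits into $2^n$ points. Repeated squaring suggests the forms $z_i^2-z_0z_{i+1}$ for $1 \leq i<n$, together with $z_n^2$. They define a point of multiplicity $2^n$, but they violate (S3), because $z_n^2$ is singular along the whole line in (S1). We first give a substitute in dimension three.

\begin{lemma}\label{lem:three}
For $n=3$, the following forms are a seed that has a splitting into eight points:
\[
F_1=z_1^2-z_0z_2+z_3^2, \qquad F_2=z_1z_2-z_0z_3, \qquad F_3=z_2^2-z_1z_3.
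\]
\end{lemma}

\begin{proof}
Condition (S1) is clear. At $o$ we have $dF_1=-dz_2$ and $dF_2=-dz_3$. At $o'$ we have $dF_2=dz_2-dz_3$ and $dF_3=-dz_3$. For $\epsilon>0$ consider, in the chart $z_0=1$, the equations
\[
z_1^2-z_2+(z_3-\epsilon^2z_1)^2=\epsilon^6/9, \quad z_1z_2-z_3=0, \quad z_2^2-z_1z_3+\epsilon^2(z_1^2-z_2)=0.
\]
Modulo the second equation, the third is $(z_2-z_1^2)(z_2-\epsilon^2)=0$. If $z_2=\epsilon^2$, then the first reads $z_1^2=\epsilon^2+\epsilon^6/9$. If $z_2=z_1^2$, then it reads $z_1^3-\epsilon^2z_1=\pm\epsilon^3/3$. The critical values of this cubic are $\pm 2\epsilon^3/(3\sqrt3)$, so each sign gives three simple real roots. No solution lies on both branches. We obtain eight simple real zeros, and they tend to $o$ as $\epsilon \to 0$.
\end{proof}

For $n \geq 4$ we use the forms
\begin{equation}\label{eq:ribbon}
\begin{aligned}
F_1 &= z_1^2-z_0z_2, \\
F_2 &= z_0(z_3+z_4)-2z_1(z_2+z_3)+z_2(z_1+z_2), \\
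F_3 &= (z_2+z_3)^2-(z_1+z_2)(z_3+z_4), \\
F_i &= z_i^2-z_0z_{i+1} \qquad \text{for } 4 \leq i \leq n-1, \\
F_n &= z_n^2-z_0z_3+z_1z_2.
\end{aligned}
\end{equation}
Up to sign, $F_1,F_2,F_3$ are the coefficients of the binary quadric
\[
\det\left( \alpha \begin{bmatrix} z_0 & z_1 \\ z_1 & z_2 \end{bmatrix} + \beta \begin{bmatrix} z_1+z_2 & z_2+z_3 \\ z_2+z_3 & z_3+z_4 \end{bmatrix} \right).
\]
They define a hyperplane section of the K3 carpet $X(2,2)$ in \cite{ES}. This section is a \emph{canonical ribbon} \cite{BE}, namely a double structure on the rational normal quartic curve in $\PP^4$. It supplies the last factor of two in $2^n$ without violating (S3). All that we need about it is the identity \eqref{eq:square} below.

\begin{lemma}\label{lem:ribbon}
For $n \geq 4$, the forms \eqref{eq:ribbon} are a seed that has a splitting into $2^n$ points.
\end{lemma}

\begin{proof}
Condition (S1) is clear. At both $o$ and $o'$ we have $dF_i=-dz_{i+1}$ for $4 \leq i \leq n-1$. At $o$ we have $dF_1=-dz_2$, $dF_2=dz_3+dz_4$ and $dF_n=-dz_3$. This gives (S2). At $o'$ we have
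\[
dF_2=-dz_2-dz_3+dz_4, \qquad dF_3=-dz_3-dz_4, \qquad dF_n=dz_2-dz_3.
\]
The determinant of these three linear forms is $3$. This gives (S3).

Work in the chart $z_0=1$, and set $t=z_1$ and $\eta=z_3-z_1z_2$. The equations $F_1=F_2=0$ are equivalent to
\[
z_2=t^2, \qquad z_3=t^3+\eta, \qquad z_4=t^4+(2t-1)\eta.
\]
With the abbreviation $b=t+t^2$, they imply
\begin{equation}\label{eq:square}
F_3 \,=\, (tb+\eta)^2-b\,(t^2b+2t\eta) \,=\, \eta^2.
\end{equation}
Let $\epsilon,\delta>0$. Put $w_4=z_4-4\epsilon^2z_2+2\epsilon^4$, put $w_i=z_i$ for $5 \leq i \leq n$, and put $w_{n+1}=\eta$. Consider the system
\begin{equation}\label{eq:deformed}
F_1=F_2=0, \qquad F_3=\delta^2, \qquad w_i^2-w_{i+1}=2\epsilon^{2^{i-1}} \quad \text{for } 4 \leq i \leq n.
\end{equation}
These are $n$ quadratic equations in $z$, and they tend to \eqref{eq:ribbon} as $\epsilon,\delta \to 0$.

The equations with $4 \leq i<n$ express $z_5,\ldots,z_n$ as polynomials in $t$ and $\eta$. By \eqref{eq:square}, the system \eqref{eq:deformed} reduces to
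\[
\eta^2=\delta^2 \quad \text{and} \quad \Phi(t,\eta)=\eta, \qquad \text{where } \Phi=w_n^2-2\epsilon^{2^{n-1}}.
\]
The polynomial $\Phi$ is monic of degree $2^{n-1}$ in $t$. For $\eta=0$ and $t=2\epsilon\cos\theta$ we have $w_4=2\epsilon^4\cos 4\theta$. The double angle formula then gives
\[
\Phi(2\epsilon\cos\theta,0) \,=\, 2\epsilon^{2^{n-1}}\cos(2^{n-1}\theta).
\]
So $\Phi(t,0)$ has $2^{n-1}$ simple roots in the interval $(-2\epsilon,2\epsilon)$. The same holds for both polynomials $\Phi(t,\pm\delta)\mp\delta$, provided $\delta=\delta(\epsilon)<\epsilon$ is small enough. Thus \eqref{eq:deformed} has $2^n$ simple real solutions. Their coordinates are polynomials in $t,\eta,\epsilon$ without constant term, so they tend to $o$ as $\epsilon \to 0$.
\end{proof}

These two seeds yield the extreme values of $k$. We reach the values in between by moving the inner product. Suppose that $M(v)$ is invertible. For a symmetric matrix $Q$, define
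\[
H_v(Q)=Q-A\bigl(M(v)^{-1}Qv\bigr) \qquad \text{and} \qquad \Delta_v(Q)=\det\bigl(H_v(Q)|_{v^\perp}\bigr).
\]
Thus $H_v(Q)$ is the unique matrix $Q-A(\lambda)$ that annihilates $v$. The map $H_v$ is a linear projection onto the space of symmetric matrices annihilating $v$. Since the generic symmetric determinant is irreducible, so is the polynomial $\Delta_v$.

\begin{lemma}\label{lem:walls}
Let $n \geq 3$. Suppose that ${\bf f}$ has $2^n$ simple real zeros, and that $M(v)$ is invertible for all differences $v$ of distinct zeros. After an arbitrarily small perturbation of ${\bf f}$, no two of the $\binom{2^n}{2}$ polynomials $\Delta_v$ are proportional.
\end{lemma}

\begin{proof}
The hypotheses are open conditions on ${\bf f}$, and so is non-proportionality. It therefore suffices to treat two distinct pairs of zeros. Let $T$ be their union and let $v,v'$ be their differences. The set $T$ has at most four points, no three collinear, so it imposes independent conditions on quadrics. Every small displacement of $T$ is thus induced by a small perturbation of ${\bf f}$. As $n \geq 3$, we may assume that $T$ is affinely independent. Then $v$ and $v'$ are linearly independent. Moreover, every small change of $(A_1,\ldots,A_n)$ can be compensated by a small change of the $a_i$ and $\alpha_i$ that keeps $T$ inside $V_{\bf f}$.

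Consider the tuples $(A_1,\ldots,A_n)$ for which $M(v),M(v')$ are invertible and $\Delta_v,\Delta_{v'}$ are not proportional. They form a Zariski open set, and it remains to show that this set is nonempty. Choose a symmetric matrix $B$ of rank $n-2$ with $Bv=0$ and $Bv' \neq 0$. Choose a symmetric matrix $B'$ with kernel $\RR v'$. Put $A_1=B-B'$. Then $A_1v$ and $A_1v'$ are nonzero, so $M(v)$ and $M(v')$ are invertible for generic $A_2,\ldots,A_n$. We have $H_v(B)=B$ and $H_{v'}(B)=B'$. Hence $\Delta_v(B)=0$ and $\Delta_{v'}(B) \neq 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
The seeds in Lemmas~\ref{lem:three} and~\ref{lem:ribbon} satisfy the hypothesis of Proposition~\ref{prop:seed}\,(b). We obtain matrices $Q_+,Q_- \succ 0$ and a system ${\bf f}$ with $2^n$ simple real zeros, such that the following holds for every difference $v$ of distinct zeros. The matrix $M(v)$ is invertible, $H_v(Q_+)$ is positive definite on $v^\perp$, and $H_v(Q_-)$ has a negative eigenvalue. These conditions are open in $({\bf f},Q_+,Q_-)$. By Lemma~\ref{lem:walls}, we may assume that the irreducible polynomials $\Delta_v$ are pairwise coprime. The common zeros of any two of them then have codimension at least two.

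After moving $Q_+$ and $Q_-$ slightly, no $\Delta_v$ vanishes at either of them, and the segment between them contains no common zero of two $\Delta_v$. This segment lies in the positive definite cone, and each $\Delta_v$ has finitely many zeros on it. By Proposition~\ref{prop:contact}, a pair touches with respect to $Q$ if and only if $H_v(Q) \succeq 0$. Away from those finitely many points, the number of touching pairs is locally constant. It changes by at most one across each of them. It equals $0$ at $Q_-$ and $\binom{2^n}{2}$ at $Q_+$. So it equals $k$ at some $Q$ where no $\Delta_v$ vanishes.

Now substitute $x=Q^{-1/2}y$. For the new system, every $M(v)$ is invertible, every $H_v(I_n)$ is nonsingular on $v^\perp$, and exactly $k$ of these restrictions are positive definite. All of this persists under small perturbations of the system. The $k$ contacts are regular, and they are points by \eqref{eq:dim}.
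\end{proof}

\section{Fibonacci Families of Spectrahedral Shadows}\label{s:5}

By \eqref{eq:dim}, a regular contact of dimension $p$ requires at least $n+p$ quadrics. We now show that this many quadrics suffice for an exponentially large family.

\begin{theorem}\label{thm:fib}
Let $n \geq 3$ and $0 \leq p \leq n-1$. There is a split system of $n+p$ quadrics in $\RR^n$ with
\[
N(n,p) \,=\, \varphi_{p+3} \, 2^{n-p-1}
\]
zeros, such that any two cells are in regular contact along a face of dimension $p$.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{c|*{7}{c}}
\toprule
$n \backslash p$ & 0 & 1 & 2 & 3 & 4 & 5 & 6 \\
\midrule
3 & \bf 8 & \bf 6 & \bf 5 & & & & \\
4 & \bf 16 & \bf 12 & \bf 10 & \bf 8 & & & \\
5 & \bf 32 & \bf 24 & \bf 20 & 16 & 13 & & \\
6 & \bf 64 & \bf 48 & \bf 40 & 32 & 26 & 21 & \\
7 & \bf 128 & \bf 96 & \bf 80 & 64 & 52 & 42 & 34 \\
\bottomrule
\end{tabular}
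\caption{The numbers $N(n,p)$. Bold entries are optimal by Theorem~\ref{thm:upper}.}
\label{tab:fib}
\end{table}

The first row of Table~\ref{tab:fib} has the sizes of the three examples in \cite{CHS}. The last entry in each row counts cells that pairwise share facets. The first column is covered by Theorem~\ref{thm:ci}, so we assume $p \geq 1$ from now on.

Fix $\kappa \in \RR$. We define polynomials in $t$ by $X_{-1}=2$, $X_0=t-\kappa$, $X_1=t$, and
\begin{equation}\label{eq:trace}
X_{i+1} \,=\, \begin{cases} X_iX_{i-1}-X_{i-2} & \text{for } 1 \leq i \leq p+1, \\ X_i^2-2 & \text{for } p+2 \leq i \leq n. \end{cases}
\end{equation}
The first line is the \emph{trace map} of Kohmoto, Kadanoff and Tang \cite{KKT}. Let $d_i=\deg X_i$. Then $d_i=\varphi_{i+1}$ for $i \leq p+2$, and $d_{n+1}=N(n,p)$. For $i \geq 0$ the polynomial $X_i$ is monic.

We recall the invariant of the trace map. Put $E_i=X_i^2+X_{i-1}^2+X_{i-2}^2-X_iX_{i-1}X_{i-2}$. For $1 \leq i \leq p+1$, the recurrence shows that both $E_i$ and $E_{i+1}$ equal $X_i^2+X_{i-1}^2-X_{i+1}X_{i-2}$. Since $E_1=4+\kappa^2$, we find
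\begin{equation}\label{eq:invariant}
X_i^2+X_{i-1}^2-X_{i+1}X_{i-2} \,=\, 4+\kappa^2 \qquad \text{for } 1 \leq i \leq p+1.
\end{equation}
These identities provide our $p$ extra quadrics. The parameter $\kappa$ is needed for the next lemma.

\begin{lemma}\label{lem:separate}
There exist $\kappa,c \in \RR$ such that $X_{n+1}-c$ has $N(n,p)$ simple real roots, and each of $X_0,\ldots,X_{p-1}$ takes distinct values at these roots.
\end{lemma}

\begin{proof}
For $\kappa=0$, induction gives $X_i(2\cos\theta)=2\cos(d_i\theta)$. Hence all roots of $X_{n+1}-c$ are real and simple when $(\kappa,c)$ is near $(0,0)$. Fix a small $\kappa \neq 0$. The polynomials $X_0$ and $X_1$ are injective, so let $2 \leq j \leq p-1$.

Let $\sigma_i$ be the sum of the roots of $X_i$. Then $\sigma_0=\kappa$ and $\sigma_1=0$. For $1 \leq i \leq p+1$ we have $d_{i+1}-d_{i-2}=2d_{i-1} \geq 2$, and therefore $\sigma_{i+1}=\sigma_i+\sigma_{i-1}$. So the roots of $X_i$ have mean $\kappa\varphi_{i-1}/\varphi_{i+1}$ for $2 \leq i \leq p+2$. The fractions $\varphi_{i-1}/\varphi_{i+1}$ are distinct, since they are in lowest terms and have distinct denominators. The second line of \eqref{eq:trace} preserves the mean. Thus the roots of $X_j$ and of $X_{n+1}$ have different means.

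By the polynomial form of L\"uroth's Theorem, there is a polynomial $R$ with $\CC(X_j,X_{n+1})=\CC(R)$ and $X_j,X_{n+1} \in \CC[R]$. Up to a scalar, each nonconstant element of $\CC[R]$ is a product of factors $R-r$ with $r \in \CC$. If $\deg R \geq 2$, then its roots have the same mean as those of $R$. We conclude that $\deg R=1$. So $t$ is a rational function of $X_j$ and $X_{n+1}$, and the map $t \mapsto (X_j,X_{n+1})$ is injective outside a finite set. Hence all but finitely many small values of $c$ have the required property.
\end{proof}

Fix $\kappa$ and $c$ as in the lemma. We introduce unknowns $y_1,\ldots,y_{n+1}$, we abbreviate $y_{-1}=2$ and $y_0=y_1-\kappa$, and we define $n+p$ quadrics:
\begin{align*}
g_i &= y_iy_{i-1}-y_{i-2}-y_{i+1} && \text{for } 1 \leq i \leq p+1, \\
g_i &= y_i^2-2-y_{i+1} && \text{for } p+2 \leq i \leq n, \\
h_i &= y_i^2+y_{i-1}^2-y_{i+1}y_{i-2}-4-\kappa^2 && \text{for } 2 \leq i \leq p+1.
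\end{align*}
The $g_i$ cut out the curve $\gamma(t)=(X_1(t),\ldots,X_{n+1}(t))$. The $h_i$ vanish on it, by \eqref{eq:invariant}. Let ${\bf q}$ be the system in $y_1,\ldots,y_n$ obtained by setting $y_{n+1}=c$. Its complex zeros correspond to the roots of $X_{n+1}-c$, so they are real and simple. They affinely span $\RR^n$, because $1,X_1,\ldots,X_n$ have distinct degrees, all less than $N(n,p)$.

\begin{lemma}\label{lem:singular}
No combination of the quadrics in ${\bf q}$, with coefficients not all zero, has vanishing gradient at two distinct zeros of ${\bf q}$. In particular, these $n+p$ quadrics are linearly independent.
\end{lemma}

\begin{proof}
Let $L=\sum_i \rho_ig_i+\sum_i \beta_ih_i$, where we set $\beta_i=0$ unless $2 \leq i \leq p+1$. Suppose that $\partial L/\partial y_1,\ldots,\partial L/\partial y_n$ vanish at $\gamma(t)$ and $\gamma(t')$, for distinct roots $t,t'$ of $X_{n+1}-c$. We differentiate the identity $L \circ \gamma=0$. Since the roots are simple, $\partial L/\partial y_{n+1}$ also vanishes at both points.

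Let $i$ be the largest index with $(\rho_i,\beta_i) \neq (0,0)$. The unknown $y_{i+1}$ does not occur in $g_j$ or $h_j$ for $j<i$. Hence $\partial L/\partial y_{i+1}=-\rho_i-\beta_iy_{i-2}$. Its vanishing at both points forces $\beta_i \neq 0$ and $X_{i-2}(t)=X_{i-2}(t')$. As $0 \leq i-2 \leq p-1$, this contradicts Lemma~\ref{lem:separate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fib}]
Give $y_i$ the weight $d_i$. For $\epsilon>0$, replace each quadric $q$ in ${\bf q}$, of weighted degree $w$, by $\epsilon^wq(\epsilon^{-d_1}z_1,\ldots,\epsilon^{-d_n}z_n)$. Homogenize these quadrics with $z_0$, and call the result ${\bf F}^\epsilon$. As $\epsilon \to 0$, only the terms of top weight survive. With the convention $z_{n+1}=0$, the limit ${\bf F}$ consists of
\begin{align*}
G_i &= z_i^2-z_0z_{i+1} && \text{for } i=1 \text{ and for } p+2 \leq i \leq n, \\
G_i &= z_iz_{i-1}-z_0z_{i+1} && \text{for } 2 \leq i \leq p+1, \\
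G_i' &= z_i^2-z_{i-2}z_{i+1} && \text{for } 3 \leq i \leq p+1,
\end{align*}
together with $G_2'=z_2^2-z_1z_3$.

This is a seed with $F_1=G_1$. Indeed, (S1) is clear. At $o$ we have $dG_i=-dz_{i+1}$ for $1 \leq i<n$. At $o'$ we have $dG_2=dz_2-dz_3$, $dG_2'=-dz_3$, and $dG_i=-dz_{i+1}$ for $3 \leq i<n$.

For each $i=1,\ldots,n$, one of the forms is congruent to $z_i^2$ modulo $z_{i+1}$. By descending induction on $i$, the only zero of ${\bf F}$ in $\PP^n$ is $o$. By compactness, ${\bf F}^\epsilon$ has no zeros on the hyperplane $z_0=0$ when $\epsilon$ is small. Its zeros are thus the points $(1:\epsilon^{d_1}y_1:\cdots:\epsilon^{d_n}y_n)$, where $y$ is a zero of ${\bf q}$. Letting $\epsilon \to 0$, we obtain a splitting into $N(n,p)$ points.

Proposition~\ref{prop:seed}\,(a) now yields a split system in which any two cells are in regular contact. It arises from ${\bf q}$ by rescaling the equations and changing projective coordinates. These operations preserve singular points of quadrics. So Lemma~\ref{lem:singular} gives $s=0$ for every pair, and every contact has dimension $p$ by \eqref{eq:dim}.
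\end{proof}

\section{Upper Bounds}\label{s:6}

We finally ask whether the families in Theorem~\ref{thm:fib} can be enlarged, possibly by using more than $n+p$ equations. One part of our answer rests on the following statement.
\begin{itemize}
\item[(EGH)] If a homogeneous ideal in $\CC[x_1,\ldots,x_n]$ contains a regular sequence of $n$ quadrics, then it has the same Hilbert function as some monomial ideal containing $x_1^2,\ldots,x_n^2$.
\end{itemize}
This was conjectured by Eisenbud, Green and Harris \cite{EGH}. A proof is given in the preprint \cite{OAI}.

\begin{theorem}\label{thm:upper}
Let $n \geq 3$, and let ${\bf f}$ be a split system, with any number of quadrics, that has $N$ zeros. Suppose that any two cells are in regular contact of dimension at least $p$.
\begin{itemize}
\item[(a)] We have $N \leq 2^n$.
\item[(b)] If $p=n-1$, then $\binom{N}{2} \leq \binom{2n-1}{n}$. In particular, $N \leq 1+2^n(\pi n)^{-1/4}$, and $N \leq N(n,n-1)$ for $n=3,4$.
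\item[(c)] If $p \in \{1,2\}$, then {\rm (EGH)} implies $N \leq N(n,p)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $I$ be the ideal generated by the forms $x^TA_ix$. These are linearly independent, since no nonzero affine function vanishes on $V_{\bf f}$. They have no common zero in $\PP^{n-1}$, so $I$ contains a regular sequence of $n$ quadrics. The graded ring associated with the degree filtration on $\CC[x]/\langle {\bf f} \rangle$ is a quotient of $\CC[x]/I$. Hence $N \leq \dim \CC[x]/I \leq 2^n$. This proves (a).

For (c), we have $m \geq n+p$ by \eqref{eq:dim}. The monomial ideal in (EGH) thus contains all squares and at least $p$ squarefree quadratic monomials. There are $3 \cdot 2^{n-2}$ squarefree monomials that are not divisible by one such monomial. For two such monomials, the count is $5 \cdot 2^{n-3}$ if they share a variable, and it is $9 \cdot 2^{n-4}$ otherwise. In each case $\dim \CC[x]/I \leq N(n,p)$.

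For (b), we homogenize the equations $J(w)^Tv=0$ in $w$. They define a linear section $Z$ of the Segre variety $\PP^n \times \PP^{n-1}$. By \eqref{eq:midpoint}, each pair $\{x,x'\}$ gives a point $(w,[v])$ of $Z$, where $w=(x+x')/2$ and $v=x'-x$. Different pairs span different lines, so they give different points. The differential of our equations at $(w,v)$ is
\[
(\dot w,\dot v) \,\mapsto\, M(v)^T\dot w+J(w)^T\dot v.
\]
Here $M(v)=J(x')-J(x)$ and $2J(w)=J(x')+J(x)$. By \eqref{eq:dim}, this linear map has rank $2n-1$. Its kernel is spanned by $(0,v)$, so $(w,[v])$ is an isolated point of $Z$. By B\'ezout's Theorem, the number of such points is at most $\binom{2n-1}{n}$, the degree of the Segre variety. The remaining claims follow from $\binom{2n-1}{n} \leq 4^n/(2\sqrt{\pi n})$, from $\binom{5}{3}=\binom{5}{2}$, and from $\binom{7}{4}<\binom{9}{2}$.
\end{proof}

\begin{remark}
We do not know whether $N(n,p)$ is optimal for $p \geq 3$ and $n \geq 5$. For instance, the largest number of cells in $\RR^5$ that are pairwise in regular contact along facets is between $13$ and $16$. As $n$ grows, our results place the exponential growth rate of this number between the golden ratio and $2$.
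\end{remark}

\end{document}
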